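# A Nearly Linear Lower Bound in the Number of Markets for Cold-Started Line-Search MPEC Estimation of BLP Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dubé, Fox and Su propose computing the random coefficients demand estimator of Berry, Levinsohn and Pakes by constrained optimization (MPEC) rather than by a nested fixed point (NFP). They conjecture that MPEC avoids the very slow cases that affect NFP. We give a fixed, correctly specified data generating process on which the ranking is reversed. With $T$ markets and probability tending to one, NFP needs $T^{o(1)}$ passes through the data, while line-search MPEC started from the plain logit inverse needs more than $T^{1-\eta}$ iterations, for every $\eta>0$. The bound covers all methods whose steps solve the linearized share equations, in levels, up to a common nonnegative step length, and which keep the standard deviation of tastes in $[1/2,2]$. Step lengths may be chosen with full knowledge of the solution. The exponent one is sharp. From a feasible start, suitable MPEC steps find the estimate in $T^{o(1)}$ iterations.

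## 1 Introduction

The estimator of Berry, Levinsohn and Pakes (1995), hereafter BLP, requires predicted and observed shares to agree in every market. The nested fixed-point algorithm (NFP) enforces this requirement with a contraction mapping at each trial parameter value. Building on Su and Judd (2012), Dubé, Fox and Su (2008), hereafter DFS, instead pass the share equations to a Newton-type solver as constraints. The result is a mathematical program with equilibrium constraints (MPEC).

DFS show that NFP slows down as the Lipschitz constant of the contraction approaches one. In their Section 7 they conjecture that MPEC has no comparable weakness, and they report experiments in which adding markets does not change the comparison between the two methods. In those experiments MPEC starts from the output of one inner loop, so that both methods begin at the same point.

Our first objective is to show that MPEC does have a comparable weakness, which is the number of markets. We draw $T$ independent markets from a model with one product, a lognormal price and two consumer types. The contraction mapping is fast on these data, and the moment equations have a unique solution. We start MPEC from the plain logit inverse of Berry (1994). After $T^{1-\eta}$ line-search iterations, at least $T^{1-\eta}$ markets still have share errors above two percentage points. This holds for every starting parameter, Hessian approximation and step-length rule, provided the parameters stay in the parameter space. The total work is therefore nearly quadratic in $T$ for MPEC and nearly linear for NFP.

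Our second objective is to locate the source of the gap. A simple rule needs $O(T)$ iterations, so the exponent cannot be raised. The gap disappears if each market has its own step length. It also disappears, for suitable steps, if MPEC starts at a feasible point. For feasible starts we prove a bound for general BLP models that involves neither $T$ nor the Lipschitz constant. Our results are thus consistent with the experiments in DFS. They show that the one inner loop in those experiments can change the order of the iteration count.

Several studies report that MPEC can be slower than nested or sequential methods, including Lee and Seo (2015), Pál and Sándor (2023) and, for dynamic discrete choice, Iskhakov et al. (2016). That evidence is numerical. Lee and Seo (2016) refine the error analysis of NFP, Li (2018) inverts demand by convex optimization, and Fukasawa (2026) proves convergence results for a method with linearized constraints. We know of no earlier lower bound on the number of MPEC iterations for this estimator.

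The closest ideas come from numerical analysis. The observation that a few strongly nonlinear equations can stall a damped Newton method motivates the nonlinear preconditioning of Cai and Keyes (2002). We take from Wächter and Biegler (2000) the device of defining a class of solvers only by the linearized constraints that its steps satisfy. Their example relies on inequality constraints, and Byrd, Marazzi and Nocedal (2004) study related failures near singular Jacobians. Here the constraint Jacobian has full rank everywhere and convergence is possible. Iteration lower bounds for interior-point methods include Todd and Ye (1996) and Allamigeon et al. (2018). The latter confine the iterates to a neighborhood of a path. We impose no neighborhood and no descent condition, and the main work is to show that long steps do not help.

Sections 2 and 3 describe the model and the algorithms. Section 4 gives the lower bound and Section 5 the upper bounds. All proofs are in the appendix.

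## 2 The Demand Model

### 2.1 Market Shares

Each market $t=1,\dots,T$ has products $j=1,\dots,J$ and an outside good $0$. Predicted shares are

$$
s_{j,t}(\xi_t;\theta)=E_\nu\left[\frac{\exp(\xi_{j,t}+a_{j,t}(\nu)'\theta)}{\sum_{i=0}^J\exp(\xi_{i,t}+a_{i,t}(\nu)'\theta)}\right],\qquad \xi_{0,t}=0,\quad a_{0,t}=0. \tag{1}
$$

The variable $\nu$ takes finitely many values, which may be consumer types or simulation draws. The vector $a_{j,t}(\nu)$ collects the characteristics and their interactions with $\nu$, so $\theta$ holds the means and scales of the random coefficients. For observed shares $S$ in the interior of the simplex, the system $s(\xi;\theta)=S$ has a unique solution $\xi(\theta)$, which is smooth in $\theta$ (Berry 1994; BLP).

### 2.2 The Data Generating Process

For the lower bound we set $J=1$. The product has one characteristic $x_t>0$, which we call price. Its coefficient is $\beta+\sigma\nu$, where $\nu=-1/3$ with probability $0.9$ and $\nu=3$ with probability $0.1$. Thus $\nu$ has mean zero and variance one. With $\ell(z)=1/(1+e^{-z})$ and mean utility $\delta_t=\xi_t+\beta x_t$, the share is

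$$
s_t=0.9\,\ell(\delta_t-\sigma x_t/3)+0.1\,\ell(\delta_t+3\sigma x_t). \tag{2}
$$

The parameter $\theta=(\beta,\sigma)$ lies in $\Theta=\mathbb R\times[1/2,2]$, and its true value is $(-3,1)$. Nine consumers in ten therefore dislike high prices, and the rest ignore them.

Markets are independent. In each, $\log x_t$ is standard normal, and the true shock $\xi_t^*$ is uniform on $[-1,1]$ and independent of $x_t$. The observed share is

$$
S_t=0.9\,\ell(\xi_t^*-10x_t/3)+0.1\,\ell(\xi_t^*)\in[0.026,\,0.74].
$$

The instruments are $1\{x_t\le 1/4\}$ and $1\{x_t\ge4\}$, so the model is just identified. Nothing in this design depends on $T$.

Write $\bar x=\max_t x_t$. By the normal tail bound, $\bar x\le\exp(2\sqrt{\log T})=T^{o(1)}$ with probability tending to one.

## 3 The NFP and MPEC Algorithms

The inner loop of NFP repeats the update $\delta_t\leftarrow\delta_t+\log S_t-\log s_t$. We call one update of all markets a *pass*.

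MPEC minimizes the GMM objective over $(\theta,\xi)$ subject to $s(\xi;\theta)=S$. A line-search Newton method computes a direction that solves the linearized constraints, and then multiplies it by a step length. This is the only property that we use.

**Definition.** A move $(\Delta\theta,\Delta\xi)$ from $(\theta,\xi)$ is an *MPEC step* if, for some scalar $\alpha\ge0$,

$$
\nabla_\theta s(\xi;\theta)\,\Delta\theta+\nabla_\xi s(\xi;\theta)\,\Delta\xi=\alpha\,\big(S-s(\xi;\theta)\big). \tag{3}
$$

The basic iterations of line-search sequential quadratic programming and line-search interior-point methods are MPEC steps. This is so for any multipliers, barrier parameter, merit function, and exact or approximate Hessian. It remains so when the moments are added as variables, as in equation (10) of DFS. We also allow $\alpha>1$. Like a pass, an MPEC step requires the share function to be evaluated in every market.

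A *cold start* takes any $\theta_0\in\Theta$ and sets $\delta_t=\psi(S_t)$, where $\psi$ is a fixed continuously differentiable function on $(0,1)$. The plain logit inverse is $\psi(S)=\log(S/(1-S))$. The choices $\psi(S)=\log S$ and $\psi=0$ are also covered. A *feasible start* sets $\xi=\xi(\theta_0)$. All results assume exact arithmetic.

## 4 Speed Comparisons as the Number of Markets Grows

### 4.1 NFP Is Fast

We first confirm that the estimation problem is an easy one.

**Theorem 1.** *Consider the design of Section 2.2.*

*(i) There is a constant $\kappa>0$ such that, in every market and for every $\theta\in\Theta$, the slope of the contraction mapping at its fixed point is at most $1-\kappa$.*

*(ii) With probability tending to one, the sample moment equations have a unique solution $\hat\theta$ in $\Theta$. This estimator is consistent.*

*(iii) With probability tending to one, NFP with cold-started inner loops and bisection on $\sigma$ finds $\hat\theta$ to accuracy $\varepsilon\le1/2$ in $O\big((\bar x+\log(1/\varepsilon))\log(1/\varepsilon)\big)$ passes.*

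For fixed $\varepsilon$, NFP therefore needs $T^{o(1)}$ passes.

### 4.2 MPEC Is Slow

The next theorem is our main result.

**Theorem 2.** *Consider the design of Section 2.2, and fix $\psi$ and $\eta\in(0,1)$. With probability tending to one as $T\to\infty$, the data have the following property. For every $\theta_0\in\Theta$, every sequence of MPEC steps from the cold start that keeps $\theta$ in $\Theta$, and every $k\le T^{1-\eta}$, the $k$th iterate has*

$$
|s_t-S_t|>0.02\quad\text{in at least } T^{1-\eta}\text{ markets.}
$$

The event in the theorem depends only on the data. The steps may thus be chosen with full knowledge of the solution, and $\theta_0$ may equal $\hat\theta$. Trying many starting parameters does not help, and neither does loosening the feasibility tolerance from $10^{-6}$ to $10^{-2}$. The proof does not use the objective function, so the result holds for any instruments and for likelihood objectives as well.

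### 4.3 Why Long Steps Do Not Help

We describe the argument informally. In a market with a high price, the share (2) is almost constant at $0.1$ over a long range of $\delta_t$. On this plateau the minority buys and the majority does not. The cold start places the market on the plateau, and the market must cross the flattest part to reach its solution.

In a suitable coordinate $y$, a step acts on all markets with similar high prices as

$$
y\longmapsto y+e^{y-b},
$$

where $b$ is determined by the common step length. Markets well behind $b$ hardly move. Markets well ahead of $b$ are thrown far past their solutions, to widely separated distances. We show that each later step can recover at most one of the latter.

A solver might try to move many markets at once by choosing $b$ where markets are dense and few lie far ahead. But the map is convex, so the density of markets always decreases in $y$. A step that clears a dense group also spreads an equally dense group, just behind it, over the plateau ahead. That group then obstructs the next step. A weighted integral of a power of the density turns this observation into the bound.

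## 5 Restoring the Speed of MPEC

### 5.1 Feasible Starting Values

Near the feasible set, MPEC steps can move between parameter values at a cost that does not involve the Lipschitz constant or the number of markets. The following result holds for the general model (1).

**Theorem 3.** *Suppose $\|\xi-\xi(\theta)\|_\infty\le1/(16J)$. Given $\theta'$, let*

$$
D=\max_{t,\nu,i,j}\big|(a_{j,t}(\nu)-a_{i,t}(\nu))'(\theta'-\theta)\big|,
$$

*and let $N\ge16J^2D$ be a positive integer. Take $N$ MPEC steps with $\alpha=1$ and $\Delta\theta=(\theta'-\theta)/N$, followed by $m$ steps with $\alpha=1$ and $\Delta\theta=0$. The resulting $\xi'$ satisfies $\|\xi'-\xi(\theta')\|_\infty\le4^{-2^m}/(2J)$.*

The proof is a standard continuation argument. It uses a bound for network equations that does not depend on the edge weights, of the kind exploited by Vavasis (1994).

### 5.2 Sharpness of the Lower Bound

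**Theorem 4.** *Consider the design of Section 2.2 and fix $\varepsilon>0$. With probability tending to one, explicit rules that keep $\theta$ in $\Theta$ find $(\hat\theta,\xi(\hat\theta))$ to sup-norm accuracy $\varepsilon$ in*

*(i) $T^{o(1)}$ MPEC steps from a feasible start;*

*(ii) $O(T)$ MPEC steps from a cold start;*

*(iii) $T^{o(1)}$ steps from a cold start, if $\alpha$ in (3) may differ across markets.*

Part (ii) shows that the exponent in Theorem 2 is the best possible for this design. Parts (i) and (iii) show that the cold start and the common step length are both needed for the lower bound. The rule in (iii) caps the move in each market separately, in the spirit of the box-constrained Newton method of Cohen et al. (2017).

## 6 Conclusions

Removing the inner loop ties all markets to one step length. In a simple BLP model, this raises the number of sweeps through the data from $T^{o(1)}$ to $T^{1-o(1)}$, however the step lengths are chosen. The robustness conjectured by DFS therefore cannot hold for line-search MPEC from the usual logit start. In our design, one preliminary inner loop or market-specific damping removes the obstacle.

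The lower bound has limits. It concerns share constraints in levels, which is how DFS write them, and it keeps $\sigma$ away from zero. It does not cover dogleg trust-region steps, second-order corrections or restoration phases that violate (3). Production solvers, including the one used by DFS, can switch to such steps. Finally, the result is asymptotic, and the proof needs $T$ to be very large. We make no claim about the size of the effect in samples of ordinary size.

## A Proofs

In the design of Section 2.2 we drop the index $t$ where possible and write

$$
u=\sigma x/3-\delta,\qquad v=\delta+3\sigma x,\qquad u+v=10\sigma x/3 .
$$

Then $s=0.9\,\ell(-u)+0.1\,\ell(v)$, and its derivative in $\delta$ is $s'=0.9\,\ell'(u)+0.1\,\ell'(v)$.

We have $0<s'<s$ and $|s''|\le s'$. Hence $\log s'$ is 1-Lipschitz in $\delta$, a property used in the same way by Bach (2010). Let $\delta_t(\sigma)$ solve $s_t=S_t$. Since $\ell(\delta-\sigma x/3)\le s\le\ell(\delta+3\sigma x)$, there is a constant $C$, depending only on $\psi$, with

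$$
|\psi(S_t)-\delta_t(\sigma)|\le C+6x_t. \tag{4}
$$

We also note that $x_t\ge4$ implies $S_t\in[0.026,0.074]$.

### A.1 Proof of Theorem 1

*Part (i).* Suppose $x\ge4$ and $s=S$. Then $\ell(v)\le0.74$, so $v\le1.05$ and $u\ge20/3-1.05>5.6$. It follows that $\ell'(u)\le\ell(-u)\le0.004$ and $\ell(v)\ge0.22$. Hence $\ell'(v)\ge0.17$ and $s'\ge0.017$.

For $x\le4$, the values of $u$ and $v$ at the solution are bounded. Thus $s'\ge\kappa$ at every solution, for some $\kappa>0$. The slope of the contraction there is $1-s'/s\le1-\kappa$.

*Part (ii).* Implicit differentiation gives

$$
\delta_t'(\sigma)=-x_t\,\frac{3(R-1)}{R+9},\qquad R=\frac{\ell'(v)}{\ell'(u)} .
$$

The fraction increases in $R$ and lies in $(-1/3,3)$. If $x\le1/4$, then $R\le e^{u+v}\le e^{5/3}<6$, and the fraction is at most 1. If $x\ge4$, then $R\ge0.17/0.004>21$, and the fraction is at least 2.

Let $B_1(\sigma)$ and $B_2(\sigma)$ be the ratios $\sum\delta_t(\sigma)/\sum x_t$ over the markets with $x_t\le1/4$ and with $x_t\ge4$, respectively. Both groups are nonempty with probability tending to one. The moment equations read $\beta=B_1(\sigma)=B_2(\sigma)$, and we have shown that $(B_1-B_2)'\ge1$ and $|B_i'|\le3$. By the law of large numbers, $B_1(1)$ and $B_2(1)$ converge to $-3$. Existence, uniqueness and consistency follow.

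*Part (iii).* Let $h=\delta-\delta_t(\sigma)$. Since $0<(\log s)'<1$, a pass preserves the sign of $h$. It reduces $|h|$ by

$$
|\log s-\log S|\ge|s-S|\ge\kappa(1-e^{-|h|})\ge\tfrac{\kappa}{2}\min(|h|,1).
$$

By (4), $O(\bar x+\log(1/\varepsilon))$ passes make every $|h|$ at most $\varepsilon$.

With probability tending to one, the mean of $x_t$ in each group exceeds a fixed positive constant, so $B_1-B_2$ is then known to within $O(\varepsilon)$. Its computed sign can be wrong only within $O(\varepsilon)$ of the root. Thus $O(\log(1/\varepsilon))$ bisections give $\hat\sigma$ and $\hat\beta=B_1(\hat\sigma)$ to within $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

### A.2 Proof of Theorem 2

Set

$$
q=1-\eta/3,\quad n=T^q,\quad K=10\log T,\quad \Lambda=(32K)^{1/(1-q)},\quad U=\Lambda K,\quad X=U^2 .
$$

The numbers $K,\Lambda,U,X$ are constant multiples of powers of $\log T$. Throughout, $T$ exceeds a threshold that depends only on $\eta$ and $\psi$.

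Call a market *hard* if $|x_t-X|\le7U$. Let $\gamma=\sigma_0/3\in[1/6,2/3]$. Number the steps $j=0,1,\dots$, so that step $j$ leads from iterate $j$ to iterate $j+1$. Define the *position* of a hard market and the *level* of step $j$ by

$$
y=u-\gamma X+\log\frac{0.1-S}{0.9},\qquad b_j=-\log\alpha_j-\gamma X ,
$$

with $b_j=\infty$ if $\alpha_j=0$. Write $y_j$ for the position at iterate $j$.

**Lemma 1 (one step).** *Consider a hard market at position $y$ and a step of level $b$ that leads to position $y^+$.*

*(a) If $-1\le y\le U+1$, then $y^+=y+\exp(y-b+r_1)+r_2$ with $|r_1|,|r_2|\le e^{-X/10}$.*

*(b) If $|y|\ge T^7$, then $y^+=y\pm\exp(|y|-b+r_1)+r_2$ with $|r_1|,|r_2|\le T/2$.*

*At any position covered by (a) or (b), $|s-S|>0.02$.*

*Proof.* Substituting $\Delta v=10x\Delta\sigma/3-\Delta u$ into (3) gives

$$
y^+-y=\Delta u=\frac{\alpha(s-S)}{s'}+\frac{\ell'(v)\,x\,\Delta\sigma}{3s'} . \tag{5}
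$$

In case (a), $u=\gamma X+O(U)\ge X/7$. Because $\sigma\ge1/2$ and $\gamma\le2/3$,

$$
v-u=10\sigma x/3-2u\ge X/3-O(U)\ge X/7 .
$$

Therefore $s=0.1+O(e^{-X/7})$ and $s'=0.9\,e^{-u}(1+O(e^{-X/7}))$. As $0.1-S\ge0.026$, the first term in (5) is $e^{y-b}(1+O(e^{-X/7}))$. The second is $O(Xe^{-X/7})$.

In case (b), $-u$ and $v$ have the same sign, and both have absolute value $|y|+O(X)$. Thus $s$ is within $e^{-T}$ of 0 or 1, and $s'=\exp(-|y|+O(X))$. The first term in (5) has absolute value $\exp(|y|-b+O(X))$. The second is at most $5x=O(X)$ in absolute value.

The last claim follows from these values of $s$ and from $S\in[0.026,0.074]$. ∎

**Lemma 2 (initial positions).** *With probability tending to one, for all $\gamma\in[1/6,2/3]$, every subinterval of $[0,U]$ of length $1/n$ contains the initial position of a hard market.*

*Proof.* We have $y_0=\gamma(x-X)+\chi(S)$, where $\chi(S)=\log((0.1-S)/0.9)-\psi(S)$. Both $\chi$ and $\chi'$ are bounded on $[0.026,0.074]$.

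Fix $\gamma$ and condition on $\xi^*$. On the hard range $\partial S/\partial x=o(1)$, so $y_0$ increases in $x$ with slope below one. Its range contains $[0,U]$, because $7\gamma U\ge7U/6$. The lognormal density on the hard range is at least $\exp(-O((\log\log T)^2))=T^{-o(1)}$.

Divide $[0,U]$ into cells of length $1/(4n)$, discarding any remainder. A given market is hard and starts in a given cell with probability at least $T^{-o(1)}/n$. The cell is therefore empty with probability at most $\exp(-T^{\eta/4})$. By a union bound, with probability tending to one no cell is empty for any $\gamma$ on a grid of mesh $T^{-2}$.

Rounding $\gamma$ to the grid changes $y_0$ by at most $7UT^{-2}<1/(4n)$. The middle half of any interval of length $1/n$ contains a cell, which proves the claim. ∎

The rest of the proof is deterministic. Assume the conclusion of Lemma 2, and fix a sequence of $k\le T^{1-\eta}$ steps.

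Define the *ideal* motion by $\varphi_0(z)=z$ and

$$
\varphi_{j+1}(z)=\varphi_j(z)+\exp(\varphi_j(z)-b_j).
$$

Each $\varphi_j$ is an increasing convex bijection of $\mathbb R$, with $\varphi_j(z)\ge z$ and $\varphi_j'\ge1$. Hence the *density* $\rho_j=(\varphi_j^{-1})'$ is nonincreasing and takes values in $(0,1]$.

**Lemma 3 (tracking).** *If a hard market has $y_0\ge0$ and $\varphi_j(y_0)\le U$ for some $j\le k$, then $|y_j-\varphi_j(y_0)|\le T^{-3}$.*

*Proof.* Let $m_i=\exp(\varphi_i(y_0)-b_i)$, so that $\sum_{i<j}m_i\le U$. Let $E_i=|y_i-\varphi_i(y_0)|$ and $r=e^{-X/10}$. As long as $E_i+r\le1$, Lemma 1(a) gives

$$
E_{i+1}\le E_i+r+m_i(e^{E_i+r}-1)\le(1+2m_i)(E_i+r).
$$

By induction, $E_i\le i\,r\exp(2\sum_{l<i}m_l)\le Te^{2U-X/10}\le T^{-3}$ for all $i\le j$. ∎

If $b_0,\dots,b_{j-1}\ge K$, then

$$
\varphi_j(1)\le2, \tag{6}
$$

because by induction each of these steps moves the point by at most $e^{2-K}=e^2T^{-10}$.

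Suppose that all $k$ levels are at least $K$. By Lemma 2, at least $n/2-1\ge T^{1-\eta}$ hard markets start in $[0,1]$. By (6) and Lemma 3, their positions at iterate $k$ lie in $[-1,3]$. Lemma 1 then gives the theorem.

We may therefore let $j^*<k$ be the first step with $b_{j^*}<K$. Define

$$
p_j=\max(b_j,K)+K,\qquad \mathcal A=\{j\le j^*:\ p_j\le U\}.
$$

The next lemma is the central estimate. It says that the steps cannot all be taken when the density far ahead of their level is small.

**Lemma 4.** $\displaystyle\sum_{j\in\mathcal A}\rho_j(p_j)^q\ge\tfrac12 .$

*Proof.* Let

$$
f_j(y)=\rho_j(y)^qe^{-y/\Lambda},\qquad \Phi_j=\int_0^\infty f_j(y)\,dy .
$$

Then $\Phi_0=\Lambda$. Since $\rho_j$ is nonincreasing, so is $f_j$, and

$$
\int_p^\infty f_j\le\Lambda f_j(p). \tag{7}
$$

Take $j<j^*$ with $b_j$ finite, and write $m=m(y)=e^{y-b_j}$. The chain rule gives $\rho_{j+1}(y+m)=\rho_j(y)/(1+m)$. The map $y\mapsto y+m$ sends $[0,\infty)$ into itself and has derivative $1+m$. Changing variables,

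$$
\Phi_{j+1}\ge\int_0^\infty f_j(y)\,G(m(y))\,dy,\qquad G(m)=(1+m)^{1-q}e^{-m/\Lambda}.
$$

On $[\Lambda,e\Lambda]$ we have $G\ge\Lambda^{1-q}e^{-e}=32Ke^{-e}\ge K+1$. Since $\log G$ is concave and $G(0)=1$, we also have $G\ge1$ on $[0,e\Lambda]$.

Put $c=b_j+\log\Lambda+1$, so that $m$ runs from $\Lambda$ to $e\Lambda$ as $y$ runs from $c-1$ to $c$. Because $f_j$ is nonincreasing,

$$
\Phi_{j+1}\ge\int_0^cf_j+K\int_{c-1}^cf_j\ge\int_0^{c+K}f_j\ge\int_0^{p_j}f_j .
$$

By (7), $\Phi_j-\Phi_{j+1}\le\Lambda f_j(p_j)$. This also holds when $b_j=\infty$, with $f_j(\infty)=0$.

For the last step, $p_{j^*}=2K$ and $f_{j^*}\le1$ on $[0,\infty)$, so $\Phi_{j^*}\le2K+\Lambda f_{j^*}(p_{j^*})$. Adding these inequalities gives

$$
\sum_{j\le j^*}f_j(p_j)\ge1-2K/\Lambda\ge15/16 .
$$

The terms with $p_j>U$ contribute at most $Te^{-U/\Lambda}=T^{-9}$ in total. Each other term is at most $\rho_j(p_j)^q$. ∎

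We now count the markets that are thrown far away. A *ladder at iterate $j$* is a set of hard markets whose magnitudes $|y_j|$, listed as $g_1<g_2<\cdots$, satisfy

$$
g_1\ge(2T-j)T^6,\qquad g_{i+1}/g_i\ge1+(2T-j)T^{-4}.
$$

Since $j\le T$, these conditions imply $g_1\ge T^7$ and $g_{i+1}/g_i\ge1+T^{-3}$. Let $N_j\ge0$ be the largest size of a ladder at iterate $j$.

**Lemma 5.** *For every $j<k$, $N_{j+1}\ge N_j-1$. For $j\in\mathcal A$, $N_{j+1}\ge N_j+n\rho_j(p_j)/2-1$.*

*Proof.* Take a largest ladder at iterate $j$, and let $\tau=T^{-3}$. Call a member of magnitude $g$ *slow* if $b_j>g(1+\tau/3)$, and *fast* if $b_j<g(1-\tau/3)$. Because $(1+\tau)(1-\tau/3)>1+\tau/3$, at most one member is neither. Discard that member.

For a slow member, $g-b_j\le-T^4/3$. By Lemma 1(b), its magnitude changes by at most $T$, which is a relative change of at most $T^{-6}$. The slow members therefore satisfy the ladder conditions for iterate $j+1$.

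For a fast member, the exponential term in Lemma 1(b) is at least $\exp(g\tau/4)$. This exceeds $4g$, since $g\tau\ge g^{4/7}$. The new magnitude is therefore at least $2g$, and it lies between $\exp(g-b_j-T)$ and $\exp(g-b_j+T)$.

The old magnitudes differ by at least $T^4$, so consecutive fast members now have ratio at least 2. Every fast member was larger than every slow member, and now exceeds it by a factor of at least $3/2$. The slow and fast members together form a ladder, which proves the first claim.

Now let $j\in\mathcal A$. Then $b_j\le U$, so all old members are fast and none is discarded. Their new magnitudes are at least $\exp(T^7-T-b_j)$.

Consider the interval $I=\varphi_j^{-1}([p_j-1,p_j])$. It lies in $[0,U]$, by (6) and the inequalities $2K\le p_j\le U$. Its length is at least $\rho_j(p_j)$, because $\rho_j$ is nonincreasing. Cut $I$ into pieces of length $1/n$ and apply Lemma 2 to every second piece. This gives at least $n\rho_j(p_j)/2-1$ hard markets whose initial positions lie in $I$ and are at least $1/n$ apart.

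Since $\varphi_j'\ge1$, their ideal positions $z=\varphi_j(y_0)$ are also at least $1/n\ge1/T$ apart. Each satisfies $e^{z-b_j}\ge e^{K-1}=T^{10}/e$. Lemmas 3 and 1(a) therefore give

$$
y_{j+1}=e^{z-b_j}\big(1+O(T^{-3})\big).
$$

These new positions lie between $T^9$ and $2e^{U-b_j}$, and their consecutive ratios are at least $1+1/(2T)$. They are all less than half the new magnitude of any old member. The two groups together form a ladder at iterate $j+1$. ∎

To finish, we combine Lemma 5, the inequality $z\ge z^q-1$ for $z\ge0$, and Lemma 4:

$$
N_k\ \ge\ \frac12\sum_{j\in\mathcal A}n\rho_j(p_j)-k\ \ge\ \frac{n^q}{2}\sum_{j\in\mathcal A}\rho_j(p_j)^q-\frac{3k}{2}\ \ge\ \frac{n^q}{4}-\frac{3k}{2}.
$$

Here $n^q=T^{q^2}\ge T^{1-2\eta/3}$ and $k\le T^{1-\eta}$, so $N_k\ge T^{1-\eta}$. By Lemma 1, every market in a ladder has $|s_t-S_t|>0.02$. ∎

### A.3 Proof of Theorem 3

Given $\Delta\theta$ and $\alpha$, equation (3) separates across markets, so we consider one market. For $h\in\mathbb R^{J+1}$ let $\operatorname{osc}h=\max_jh_j-\min_jh_j$.

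We use the following fact. Let $w_{ji}=w_{ij}>0$ and $F_{ji}=-F_{ij}$, with $|F_{ji}|\le c\,w_{ji}$. Then

$$
\sum_iw_{ji}(h_j-h_i)=\sum_iF_{ji}\ \text{ for } j=0,\dots,J\quad\Longrightarrow\quad\operatorname{osc}h\le Jc. \tag{8}
$$

To see this, suppose that two consecutive values of $h$, in sorted order, differ by more than $c$. Sum the equations over the indices above the gap. Only pairs that cross the gap remain. The left side exceeds $c$ times their total weight and the right side does not, which is a contradiction.

Let $\pi_j(\nu)$ be the choice probabilities of type $\nu$, and let $w_{ji}=E[\pi_j\pi_i]$. Move the utilities along a line in a direction $z(\nu)$ with $\operatorname{osc}z(\nu)\le\omega$ for all $\nu$. With $\bar z=\sum_i\pi_iz_i$, the first two derivatives of $s_j$ along this line are

$$
\sum_iE[\pi_j\pi_i(z_j-z_i)]\qquad\text{and}\qquad\sum_iE[\pi_j\pi_i(z_j-z_i)(z_j+z_i-2\bar z)] .
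$$

The summands are antisymmetric in $(j,i)$ and are bounded by $\omega w_{ji}$ and $2\omega^2w_{ji}$, respectively.

In particular, $\nabla_\xi s\,h$ is the left side of the equations in (8), with $h_0=0$. The equation for $j=0$ follows from the others because shares sum to one. Taking $c=0$ shows that $\nabla_\xi s$ is invertible, so the steps are well defined.

Differentiate $s(\xi(\theta);\theta)=S$ along the segment from $\theta$ to $\theta'$ and apply (8). This shows that the change in $\xi(\cdot)$ over each of the $N$ pieces has oscillation at most $JD/N$.

Let $(\theta_k,\xi_k)$ be the iterates and let $E_k=\operatorname{osc}(\xi_k-\xi(\theta_k))$, so that $E_0\le1/(8J)$. The displacement from $(\theta_k,\xi_k)$ to $(\theta_{k+1},\xi(\theta_{k+1}))$ changes utilities by a vector of oscillation at most $\omega_k$, where

$$
\omega_k=E_k+(J+1)D/N\le E_k+1/(8J)\ \ \text{ for }k<N,\qquad\omega_k=E_k\ \ \text{ for }k\ge N .
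$$

Along this displacement each $\pi_j$ grows by a factor of at most $e^{\omega_k}$. Subtracting (3) from Taylor's formula gives

$$
\big[\nabla_\xi s\,(\xi_{k+1}-\xi(\theta_{k+1}))\big]_j=\sum_iF_{ji},\qquad|F_{ji}|\le\omega_k^2e^{2\omega_k}w_{ji},
$$

where $F$ is antisymmetric and the Jacobian and weights are evaluated at iterate $k$. If $\omega_k\le1/4$, then (8) gives $E_{k+1}\le2J\omega_k^2$.

By induction, $\omega_k\le1/(4J)$ and $E_{k+1}\le1/(8J)$ for $k<N$. For $k\ge N$ we have $2JE_{k+1}\le(2JE_k)^2$, starting from $2JE_N\le1/4$. Since the outside coordinate is zero, the sup norm is at most the oscillation. ∎

### A.4 Proof of Theorem 4

*Part (i).* Run the bisection of Theorem 1 to accuracy $\varepsilon/T$ with $\beta$ held fixed. Replace each inner loop by the steps of Theorem 3. Here $J=1$ and $D\le4.5\,\bar x$, so each of the $O(\log(T/\varepsilon))$ trial values costs $O(\bar x+\log\log(T/\varepsilon))$ steps.

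Then move $\beta$ to its computed value, with $\Delta\xi_t=-x_t\Delta\beta$. This is an MPEC step with $\alpha=0$. The derivatives of $\xi_t(\theta)$ are at most $3\bar x=o(T)$ in absolute value, so the final error in $\xi$ is also below $\varepsilon$. The number of steps is $T^{o(1)}$.

*Part (ii).* Hold $\theta$ fixed. Let $h_t=\delta_t-\delta_t(\sigma)$ be the error and let $d_t=(S_t-s_t)/s_t'$ be the Newton correction. These have opposite signs. Since $\log s'$ is 1-Lipschitz,

$$
1-e^{-|h_t|}\le|d_t|\le e^{|h_t|}-1 . \tag{9}
$$

In particular, $|h_t+d_t|\le h_t^2$ when $|h_t|\le1$. Choose $\alpha=\min\{1,\,1/(4\max_t|d_t|)\}$.

If $|h_t|\ge1/4$, the step reduces $|h_t|$ by exactly $\alpha|d_t|$. If $|h_t|<1/4$, then $|d_t|\le\frac54|h_t|$, and

$$
|h_t+\alpha d_t|\le(1-\alpha)|h_t|+\alpha h_t^2\le|h_t|-\tfrac35\alpha|d_t| .
$$

Hence no error grows, and each step with $\alpha<1$ reduces $\sum_t|h_t|$ by at least $3/20$. By (4) and the law of large numbers, there are $O(T)$ such steps.

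Once $\alpha=1$, inequality (9) gives $|h_t|\le\log(4/3)<0.3$ for all $t$. The next errors are at most $0.09$, so all later steps have $\alpha=1$ and the errors decrease quadratically. After two full steps they are below $1/16$, and we continue as in part (i).

*Part (iii).* Use $\alpha_t=\min\{1,\,1/(4|d_t|)\}$. The argument of part (ii) now applies to each market separately. By (4), all errors are below $1/16$ after $O(1+\bar x)$ steps, and we continue as in part (i). ∎
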